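\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dopt}{\bar\Delta^{*}}
\newcommand{\Ddis}{\bar\Delta^{*}_{\mathrm{dis}}}
\begin{document}

\title{When Can Relays Discard Preempted Updates in Cooperative Status Update Systems?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a source that reports status updates to a destination over a direct link and through any number of parallel relays. The links are independent erasure channels, one node transmits per slot, acknowledgements are immediate, and an update arrives in each slot with probability $p$. In age-oriented opportunistic relaying, a relay discards its update as soon as the source transmits a fresher one. We ask whether this rule increases the minimum average Age of Information (AoI). For every $0<p<1$, we prove that it does if and only if some relay has a better link to the destination than the source has. Every optimal policy must then return to preempted updates with positive frequency. For $p=1$, we prove that discarding costs nothing provided that no relay is slow. A relay is slow if it beats the direct link but needs more time on average to deliver an update than the source needs with the help of the other relays. Without slow relays, a deadline protocol that tracks a single update is therefore optimal among all causal policies. A two-relay example shows that this can fail when a relay is slow by an arbitrarily small margin.
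\end{abstract}

\section{Introduction}
Remote monitoring and control depend on how recent the information at the receiver is. The age of information (AoI) measures this by the age of the freshest update that the receiver has obtained \cite{kaul}. Since a fresh update makes all earlier ones obsolete upon delivery, age-oriented protocols commonly drop old packets. In a relay network, however, the old packet may be one hop from the destination while the fresh one has two hops to go. Whether to drop it is then a real decision.

When all links can operate simultaneously and transmission times are exponential, always sending the freshest packet is age-optimal \cite{bedewy}. For a source and a relay that share one channel, Li, Chen, Zhou and Li \cite{aor} proposed the age-oriented opportunistic relaying (AoR) protocol. In AoR, each arrival at the source preempts the relay, which discards its update. A relay-prioritized variant was added in \cite{aor2}, and both protocols were compared numerically with the solution of a Markov decision process (MDP). Fixed schedules without feedback were analyzed in \cite{pan}. The closest structural result is that of Gu \emph{et al.} \cite{gu}, who proved that the optimal policy is of switching type for one relay, no direct link, and updates generated at will. Their result implies that, in that setting, the relay never returns to an update that it has given up. For a single server, optimal preemption was studied in \cite{banerjee,li}, where a preempted update is lost by assumption. With several relays the state space grows exponentially, which has motivated learning-based schedulers in related models \cite{huang}.

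The AoR protocol combines a rule for \emph{when} to preempt with a rule that the preempted update is \emph{erased}. To our knowledge, the second rule has not been examined on its own. In this paper we ask whether it loses anything when the transmitter is otherwise chosen optimally, in the system of \cite{aor} extended to $n$ parallel relays. We first settle the question for every arrival probability $0<p<1$: discarding is strictly suboptimal exactly when some relay beats the direct link. This covers all the link parameters for which \cite{aor} optimizes its protocol. We then show that the answer is reversed at $p=1$ for every network without a slow relay, a notion defined in Section II. Such networks include all those with equal relay-destination success probabilities. Their optimal scheduler needs only two ages and one relay index, however large $n$ is. Finally, we exhibit networks with one barely slow relay in which discarding is suboptimal even at $p=1$.

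\section{System Model and Protocol Description}
A source (S) sends updates to a destination (D) with the help of relays R$_1,\dots,$R$_n$. Time is slotted, and at most one node transmits in a slot. The S-D, S-R$_j$ and R$_j$-D links are on with probabilities $q_0$, $r_j$ and $q_j$, respectively, independently across links and slots. All these probabilities lie in $(0,1)$, and $q_1\ge\dots\ge q_n$. There are no links between relays. A transmitted update is decoded over every outgoing link that is on, and each node stores the freshest update that it has obtained. A new update arrives at S at the start of each slot with probability $p\in(0,1]$, independently of everything else. The system of \cite{aor} is the case $n=1$, with $(P_1,P_2,P_3)=(q_0,r_1,q_1)$.

\subsection{Protocol Description}
A \emph{policy} selects the transmitter of each slot, or idles. It may use the arrivals so far, the link states of earlier slots, and independent randomness. A relay transmission is \emph{out of order} if S has already transmitted a fresher update. A policy is \emph{discarding} if it never transmits out of order. These are the policies that can be run when relays erase their older updates whenever S transmits, and they include the protocols of \cite{aor,aor2}.

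The \emph{best holder} of an update is the relay of smallest index that stores it. When S transmits, the probability that D fails and R$_j$ is the decoding relay of smallest index is
\[
\nu_j=(1-q_0)\,r_j\prod_{i<j}(1-r_i).
\]
Let $\ell$ be the unique positive solution of
\begin{equation}\label{ell}
q_0\ell+\sum_{j=1}^n\nu_j\,(\ell-1/q_j)^+=1 .
\end{equation}
This is the minimum expected time to deliver one isolated update, as in opportunistic routing \cite{lott}. We call R$_j$ \emph{slow} if
\[
q_0<q_j<1/\ell .
\]
If $q_1>q_0$, then \eqref{ell} gives $1/\ell<q_1$. Hence R$_1$ is never slow, and no relay is slow when $q_1=\dots=q_n$.

\subsection{AoI Definition}
Let $\Delta(t)$ be the age of the update at D at the start of slot $t$. Before the possible arrival in slot $0$, all nodes hold an update of age one. The average AoI of a policy $\pi$ is
\[
\bar\Delta^{\pi}=\limsup_{T\to\infty}\frac1T\sum_{t<T}\E[\Delta(t)].
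\]
We write $\Dopt$ and $\Ddis$ for its infimum over all policies and over discarding policies, respectively. We also write $f^\pi$ for the upper limit of the expected fraction of the first $T$ slots that carry an out-of-order transmission.

\section{Analysis and Optimization of Average AoI}
In this section we compare $\Ddis$ with $\Dopt$, first for $p<1$ and then for $p=1$. Both comparisons use the following standard drift argument.

\textit{\underline{Lemma} 1:} Fix a policy $\pi$ and a number $\theta$. Let $\Phi_t$ be a function of the history before the action in slot $t$, taking finitely many values for each $t$, and put
\[
\xi_t=\Delta(t)-\theta+\E[\Phi_{t+1}\mid\text{history, action}]-\Phi_t .
\]
If $\Phi_t\le C(1+\Delta(t))$ for a constant $C$, then $\bar\Delta^\pi\ge\theta+\liminf_T T^{-1}\sum_{t<T}\E[\xi_t]$. If $\Phi_t\ge0$, then $\bar\Delta^\pi\le\theta+\limsup_T T^{-1}\sum_{t<T}\E[\xi_t]$.

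Proof: We have $\sum_{t<T}\E[\Delta(t)-\theta-\xi_t]=\E[\Phi_0-\Phi_T]$, which gives the second claim. For the first, we may assume $\bar\Delta^\pi<\infty$. Then $\E[\Delta(T)]$ is bounded along a subsequence, and we let $T\to\infty$ along it.

\subsection{Stochastic Arrivals}
\textit{\underline{Theorem} 1:} Let $0<p<1$. Then $\Ddis=\Dopt$ if and only if $q_1\le q_0$. If $q_1>q_0$, there is $f_0>0$, depending on the network and on $p$, such that every policy satisfies
\begin{equation}\label{gap}
\bar\Delta^\pi\ge\Dopt+q_0\,(f_0-f^\pi).
\end{equation}
In particular, every optimal policy then has $f^\pi\ge f_0$.

Proof: See Appendix A.

\textit{\underline{Remark} 1:} The proof finds a situation in which S must preempt R$_1$, and R$_1$ must later take the channel back, although nothing has arrived and nothing has been decoded in between. The reason is as follows. While the update at S is fresh, it is worth carrying all the way to D, so S has the effective delivery rate $1/\ell$. Once that update is old, the next arrival will preempt whatever is in progress, and a first hop completed by then will be wasted. The effective rate of S therefore falls below $1/\ell$. The relay has only one hop to make and keeps its rate $q_1$.

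\subsection{Updates Generated at Will}
Now let $p=1$, so that S always has a fresh update. If a relay stores an update of age $a$ and the AoI is $d=a+y$, we call $y$ the \emph{gap} of that update. As in the single-server analysis of \cite{li}, giving up an update is a stopping problem indexed by its gap. Given a number $\theta$ and a sequence $h$, define
\begin{align*}
u(d)&=h(d+1)-h(d),\\
c(d)&=d-\theta+u(d),\\
\sigma(a,y)&=h(a+y+1)-h(a+1),\\
g_j(a,y)&=q_j\,\sigma(a,y)-c(a+y).
\end{align*}
Here $h(d)$ will be the relative cost of AoI $d$. Thus $c$ is the price of a slot and $\sigma$ is the saving from a delivery. The quantity $G_j(a,y)$ below is the value of an update stored at R$_j$.

\textit{\underline{Lemma} 2:} For every network there exist $\theta$, a sequence $h$ with $h(0)=0$, and functions $G_j$ such that, for $a\ge1$ and $y\ge0$,
\begin{gather}
c(y)=q_0\,\sigma(0,y)+\sum_j\nu_jG_j(1,y),\label{c}\\
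G_j(a,y)=\big[g_j(a,y)+(1-q_j)G_j(a+1,y)\big]^+,\label{G}\\
G_j(a,y)\le h(a+y)-h(a),\label{Gb}\\
\theta=u(0)\ge u(1)\ge u(2)\ge\dots\ge\ell .\label{u}
\end{gather}
Moreover, let $A=1+\sum\nu_j/q_j$ and $B=\sum\nu_j/q_j^2$, where both sums run over the relays with $q_j\ell\ge1$. Then
\begin{equation}\label{AB}
\sum_{d\ge1}(u(d)-\ell)\le\frac{B}{q_0},\qquad \theta\le\ell+\frac BA\le2\ell .
\end{equation}

Proof: See Appendix B.

We use these functions to define the \emph{deadline protocol}. Call the update most recently transmitted by S the \emph{current} update. If it is undelivered and has a best holder R$_j$ with $G_j(a,y)>0$, then R$_j$ transmits. Otherwise S transmits. Thus R$_j$ gives up when the update reaches the age
\[
\tau_j(y)=\min\{a\ge1: G_j(a,y)=0\}.
\]
This protocol is discarding and uses only acknowledgements.

\textit{\underline{Theorem} 2:} Let $p=1$.
\begin{enumerate}
\item[(i)] In every network, the deadline protocol has average AoI $\theta=\Ddis$.
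\item[(ii)] If no relay is slow, then $\Ddis=\Dopt$. In this case the protocol lets the best holder R$_j$ transmit exactly when $q_j\sigma(a,y)>c(a+y)$.
\end{enumerate}

Proof: See Appendix C.

\textit{\underline{Remark} 2:} The relays may store $n$ different updates, with the older ones at the better relays, so that none dominates another. The proof shows that, without slow relays, such a collection is worth at most the sum of the separate values $G_j$, and that none of these values can grow with time.

Theorem 2 also limits the loss in Theorem 1.

\textit{\underline{Corollary} 1:} If no relay is slow, then $\Ddis-\Dopt\le(1-p)/p$ for every $p\in(0,1]$.

Proof: A scheduler with $p=1$ can simulate arrivals and copy the actions of any policy, using updates that are at least as fresh. Hence $\Dopt\ge\theta$ for every $p$. Conversely, run the deadline protocol as if every transmission of S were fresh. This policy is discarding, and its actions are independent of the arrivals. The mean age of the update at S is at most $(1-p)/p$ in every slot, so $\Ddis\le\theta+(1-p)/p$.

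The next theorem shows that the threshold $1/\ell$ in the definition of a slow relay cannot be lowered by any constant factor.

\textit{\underline{Theorem} 3:} Let $p=1$, $n=2$ and $\varepsilon=10^{-3}$. Choose the links so that $q_1=\nu_1=\varepsilon$, $q_0=\nu_2=\varepsilon/3$ and $q_2=2(1-\eta)\varepsilon/3$. For all sufficiently small $\eta>0$, we have $q_2\ell=1-\eta$ and $\Dopt<\Ddis$.

Proof: See Appendix D.

\textit{\underline{Remark} 3:} A slow relay is worth using only while the AoI is small. Delivering an old update from a better relay lowers the AoI, and can thereby make a fresher update at the slow relay useful. The two updates together are then worth more than the sum of their separate values.

\section{Numerical Examples and Discussions}
We illustrate the results by evaluating the formulas at $n=1$, $q_0=0.25$ and $r_1=q_1=0.8$, a setting used in \cite{aor}. Here $\nu_1=0.6$, $\ell=35/17$ and $B/A=15/28$. For $p=1$, Lemma 2 and Theorem 2 give $2.05<\Dopt=\Ddis<2.60$. By \cite[Eq.~(26)]{aor}, AoR with its best generation probability has average AoI about $3.38$. This difference can therefore be removed entirely by choosing when to generate and preempt, while keeping the discarding rule.

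Now add a second relay. It is slow exactly when $0.25<q_2<17/35$. Outside this interval, discarding remains optimal at $p=1$ for every $r_2$. For $p<1$, it is suboptimal for all $q_2$ and $r_2$.

The strict inequalities in Theorems 1 and 3 are obtained from rare events. They determine the structure of optimal policies, but they do not show that the loss from discarding is large. We also do not claim that every slow relay causes a loss at $p=1$.

\section{Conclusions}
We examined the rule that relays erase preempted updates in a two-hop cooperative system with a direct link. For Bernoulli arrivals with $p<1$, the rule is compatible with optimality only when no relay beats the direct link. For $p=1$, it is optimal for any number of relays as long as none is slow, and a barely slow relay can destroy this optimality. The largest possible loss from discarding remains to be determined.

\section*{Appendix}
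We obtain average-cost equations by the vanishing discount method \cite{sennott}. We also use the following standard facts \cite{puterman}. Optimal discounted costs satisfy the Bellman equation. In a finite MDP with nonnegative costs, the total cost is minimized by a stationary policy, and its minimum is the limit of the optimal discounted costs.

\medskip
\textit{A. Proof of Theorem 1}

Suppose first that $q_1\le q_0$. The transmitter is chosen before the link states of the slot are known. We may therefore generate the decoding outcome at D from one uniform variable per slot, whichever node transmits. Then D decodes only in slots in which it would decode from S. Since S holds the freshest update, always selecting S is optimal, and this policy is discarding.

From now on let $q_1>q_0$. It suffices to prove \eqref{gap}.

1) \emph{Optimality equation.} The state $s=(a_0,a_1,\dots,a_n,d)$ lists the ages at S, the relays and D, after the possible arrival. Let $V$ be the optimal cost with discount factor $\beta<1$, and let $\mathbf 0$ be the state in which all ages are zero. Using the same actions from two states shows that
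\begin{equation}\label{mono}
V(s')-V(s)\ge d'-d\quad\text{if } s'\ge s\text{ componentwise}.
\end{equation}
From any $s$, let S transmit until all nodes decode an update in its arrival slot. This takes at least one slot, and the time has a geometric tail uniformly in $s$. The next state is distributed as the successor of $\mathbf 0$. Hence
\begin{equation}\label{lin}
0\le V(s)-V(\mathbf 0)\le C(1+d),
\end{equation}
with $C$ independent of $\beta$. Also, $(1-\beta)V(\mathbf 0)$ is bounded, because always selecting S keeps the expected AoI bounded.

Along a sequence $\beta\to1$, we thus have $(1-\beta)V(\mathbf 0)\to\theta_p$ and $V-V(\mathbf 0)\to v$ pointwise. Each state has finitely many successors $s'$, so
\[
v(s)=\min_\alpha Q(s,\alpha),\quad Q(s,\alpha)=d-\theta_p+\E[v(s')\mid s,\alpha],
\]
where $\alpha$ ranges over the actions. Call $\xi(s,\alpha)=Q(s,\alpha)-v(s)\ge0$ the \emph{regret}. Lemma 1 with $\Phi=v$ gives $\theta_p=\Dopt$, and shows that $\bar\Delta^\pi-\Dopt$ is at least the lower limit of the average expected regret.

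Say that a slot is \emph{wasted} if $a_0<d$ and the policy idles or selects a relay with $a_j\ge d$. The function $v$ inherits \eqref{mono}. Comparison with selecting S therefore shows that a wasted slot has regret at least $q_0(d-a_0)\ge q_0$.

2) \emph{Large states.} We approximate $v$ at large states by a total-cost problem, in the spirit of fluid approximations \cite{meyn}. Fix $s$. Label each update present in $s$ by its initial age, and label every later update by $0$. Let $Z(t)$ be the label at D. The labels at the nodes form a finite MDP. Let $F(s,\alpha)$ be the minimum of $\E\sum_{t\ge0}Z(t)$ when the first action is $\alpha$. We claim that, for all integers $N\ge1$,
\begin{equation}\label{scale}
NF(s,\alpha)\le Q(Ns,\alpha)\le NF(s,\alpha)+C_s ,
\end{equation}
where $C_s$ does not depend on $N$.

Under the same actions, the AoI started from $Ns$ equals $NZ(t)+\Delta_0(t)$, where $\Delta_0(t)\le t$ is the AoI started from $\mathbf 0$. Minimizing the two discounted costs separately, subtracting $V(\mathbf 0)$ and letting $\beta\to1$ gives the lower bound. For the upper bound, follow $\alpha$ by a stationary optimal policy of the label MDP until the first time $T$ with $Z(T)=0$, and then act optimally. The law of $T$ does not depend on $N$. It has a geometric tail, since $T$ is a hitting time of finite mean in a finite chain. By \eqref{lin}, the discounted cost is at most $NF(s,\alpha)+\E[T^2+C(1+T)]+V(\mathbf 0)$. This proves \eqref{scale}.

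3) \emph{A state in which S must transmit.} Put $z=1-p$ and $\kappa_j=z\nu_j/(p+zq_j)$. Let $\lambda_0$ be the unique root of
\begin{equation}\label{lam}
\lambda=q_0+\sum_j\kappa_j(q_j-\lambda)^+ .
\end{equation}
By \eqref{ell}, $1/\ell$ solves the same equation with $\nu_j/q_j$ in place of $\kappa_j$. Since $\kappa_j<\nu_j/q_j$ and $q_1>1/\ell$, we have $0<\lambda_0<1/\ell<q_1$. Choose positive integers $x,y$ such that $\mu=q_1y/(x+y)$ satisfies
\[
\lambda_0<\mu<1/\ell,\qquad q_j\notin(\lambda_0,\mu]\ \text{ for all } j\ge1 .
\]
Let $s_0$ be the state with age $0$ at S, age $x$ at R$_1$, and age $x+y$ at all other nodes.

Write $k_j$ for the label at R$_j$. Consider the label states in which S has label $0$ and
\begin{equation}\label{cone}
q_j\ell\,(Z-k_j)\le Z\quad\text{whenever }k_j>0 .
\end{equation}
This set is closed under transitions. Indeed, relay labels can change only to $0$, and $Z$ can only decrease. Condition \eqref{cone} is automatic if $q_j\ell\le1$, and is preserved by a decrease of $Z$ otherwise.

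On this set, let $L$ be the minimum of $\ell$ and the numbers $1/q_j$ with $k_j=0$. The expected one-slot decrease of $ZL$ is zero when idling. Otherwise it is
\[
\begin{cases}
Z\big[q_0L+\sum_j\nu_j(L-1/q_j)^+\big]&\text{if S transmits},\\
q_j(Z-k_j)^+L&\text{if R$_j$ transmits}.
\end{cases}
\]
By \eqref{ell} and \eqref{cone}, each of these is at most $Z$. Equality holds for S if $L=\ell$, and for the best relay with label $0$ otherwise. Every policy of finite cost reaches $Z=0$ almost surely, so $ZL$ is the optimal total cost. The state $s_0$ belongs to the set, and $q_1\ell y<x+y$. Hence S is the unique minimizer of $F(s_0,\cdot)$.

4) \emph{A later state in which R$_1$ must transmit.} Fix an integer $w\ge\ell(x+y)$, and let $s_1$ be $s_0$ with $w$ added to every age. Start the label MDP at $s_1$, and let $K\ge1$ be the first arrival slot. At time $K$ no relay has label $0$, and \eqref{cone} holds because $\ell(x+y)\le w\le Z$. By step 3, the optimal remaining cost is $\ell Z(K)$. With $I_t=Z(t)-Z(t+1)$, the expected total cost is therefore
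\[
\Big(\frac1p+\ell\Big)Z(0)-\Big(\frac1p-1+\ell\Big)\,\E\sum_{t<K}I_t .
\]
Since $\Pr(K>t)=z^t$, we must maximize the $z$-discounted sum of the rewards $I_t$ in the system without arrivals.

In that system put $X=Z-w$, and let $\lambda$ be the maximum of $\lambda_0$ and the numbers $q_j$ with $k_j=w$. Define $U=Xb(\lambda)$, where $b(\lambda)=\lambda/(p+z\lambda)$. With $m=p/(p+z\lambda)$, we have
\[
1-zb(\lambda)=m,\quad pb(\lambda)=m\lambda,\quad b(q)-b(\lambda)=\frac{m(q-\lambda)}{p+zq}.
\]
Let $U'$ be the next value of $U$. By these identities, the \emph{surplus} $\E[I+zU']-U$ of an action equals $m$ times
\[
\begin{cases}
X\big[q_0+\sum_j\kappa_j(q_j-\lambda)^+-\lambda\big]&\text{for S},\\
q_j(Z-k_j)^+-\lambda X&\text{for R}_j,\\
-\lambda X&\text{for idling}.
\end{cases}
\]
The surplus of S is nonpositive by \eqref{lam}, and it is zero if $\lambda=\lambda_0$. The surplus of a relay with label $w$ is nonpositive, and it is zero for the best such relay if $\lambda>\lambda_0$. A positive surplus is thus possible only for R$_1$ with label $w+x$, when $X=x+y$. It then equals $mX(\mu-\lambda)$.

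Let $\mathcal C$ be the set of reachable states with $X=x+y$ and $\lambda=\lambda_0$. In $\mathcal C$, the relay R$_1$ still has label $w+x$, since $q_1>\lambda_0$, and its surplus is a constant $\delta>0$. Outside $\mathcal C$ the largest surplus is zero, because $\lambda>\lambda_0$ implies $\lambda>\mu$. The set $\mathcal C$ cannot be re-entered, and a transmission of R$_1$ leaves it with probability $q_1$. Consequently
\[
U+\omega\mathbf 1_{\mathcal C},\qquad \omega=\frac{\delta}{1-z(1-q_1)},
\]
solves the discounted Bellman equation. In $\mathcal C$, every action other than R$_1$ falls short by at least $p\omega$. Since $s_1\in\mathcal C$, the relay R$_1$ is the unique minimizer of $F(s_1,\cdot)$.

5) \emph{Both states occur.} By \eqref{scale}, we can fix $N>n$ so that every action other than S at $Ns_0$, and every action other than R$_1$ at $Ns_1$, has regret at least $q_0$. Divide time into blocks of $M=N(w+x+y)+1$ slots, numbered from $0$ within each block. Consider the following event:
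\begin{itemize}
\item arrivals occur exactly in slots $0$, $Ny$ and $N(x+y)$;
\item all links are on in slots $0,\dots,n$;
\item only the S-R$_1$ link is on in slot $Ny$;
\item all links are off in the other slots.
\end{itemize}
Because $p<1$, it has the same probability $P>0$ in every block.

Suppose that it occurs and that no slot of the block has regret $q_0$ or more. Then no slot is wasted. Each relay transmits at most once before S does, so all nodes hold the update of slot $0$ by the end of slot $n$. In slot $Ny$, S must transmit, and only R$_1$ decodes. The state in slot $N(x+y)$ is then $Ns_0$, so S transmits its new update. The state in the last slot is $Ns_1$, so R$_1$ transmits, and this transmission is out of order.

Every block in which the event occurs thus contains a regret of at least $q_0$ or an out-of-order transmission. The lower limit of the average expected regret is therefore at least $q_0(P/M-f^\pi)$. By step 1, \eqref{gap} holds with $f_0=P/M$.

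\medskip
\textit{B. Proof of Lemma 2}

Put $\rho=1-q_0-\sum_j\nu_j$. For $\beta<1$, consider the equations
\begin{align*}
V(y)&=y+\beta\Big[q_0V(1)+\sum_j\nu_jW_j(1,y)+\rho V(y+1)\Big],\\
W_j(a,y)&=\min\big\{V(a+y),\ a+y+\beta q_jV(a+1)\\
&\hspace{2.6cm}+\beta(1-q_j)W_j(a+1,y)\big\}.
\end{align*}
Iterate them from zero. The iterates increase and are bounded by $\sum_{i\ge0}\beta^i(d+i)$, where $d=y$ for $V$ and $d=a+y$ for $W_j$. Each iterate is nondecreasing and concave in $y$. Their limit is a solution with the same properties.

The first equation gives $V(a)\le a+\beta V(a+1)$. Hence $D(a)=V(a)-W_j(a,0)$ satisfies $0\le D(a)\le\beta D(a+1)$. Since $D$ grows at most linearly, $D=0$. It follows that
\[
V(a)\le W_j(a,y)\le V(a+y),\qquad V(0)=\beta V(1).
\]
Put $\theta_\beta=V(1)-V(0)=(1-\beta)V(1)$. For $y\ge1$, the first equation also gives
\[
\theta_\beta+V(y)-V(1)\le y+(1-q_0)\big(V(y+1)-V(1)\big).
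\]
Iterating from $y=1$ yields $\theta_\beta\le1/q_0^2$. By concavity, $0\le V(y)-V(0)\le y/q_0^2$.

Along a sequence $\beta\to1$, the quantities $\theta_\beta$, $V-V(0)$ and $W_j-V(0)$ therefore converge pointwise to limits $\theta$, $h$ and $H_j$. These satisfy
\begin{align*}
h(y)&=y-\theta+q_0h(1)+\sum_j\nu_jH_j(1,y)+\rho h(y+1),\\
H_j(a,y)&=\min\big\{h(a+y),\ a+y-\theta+q_jh(a+1)\\
&\hspace{2.6cm}+(1-q_j)H_j(a+1,y)\big\}.
\end{align*}
Moreover, $h$ is nondecreasing and concave, $u(0)=\theta$, and $H_j(a,y)\ge h(a)$. Setting $G_j(a,y)=h(a+y)-H_j(a,y)$ gives \eqref{c}--\eqref{Gb}.

Let $m=\inf_d u(d)$, and let $m_j\ge0$ be the infimum of all increments of $H_j$ in $y$. The equation for $H_j$ gives $m_j\ge\min\{m,1+(1-q_j)m_j\}$, so $m_j\ge\min\{m,1/q_j\}$. The equation for $h$ gives $m\ge1+\sum_j\nu_jm_j+\rho m$. Thus $q_0m+\sum_j\nu_j(m-1/q_j)^+\ge1$, and $m\ge\ell$ by \eqref{ell}. This proves \eqref{u}.

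Since $0\le G_j(a,y)\le\theta y$, iterating \eqref{G} gives
\begin{equation}\label{sup}
G_j(a,y)=\sup_{N\ge0}\sum_{i=0}^{N-1}(1-q_j)^i g_j(a+i,y).
\end{equation}
By \eqref{u}, $\sigma(a,y)\ge\ell y$ and $c(a+y)\le c(y)+a$. Letting $N\to\infty$ in \eqref{sup} shows that $G_j(1,y)\ge\ell y-c(y)/q_j-1/q_j^2$. Insert this in \eqref{c} for the relays with $q_j\ell\ge1$, and use $G_j\ge0$ for the others. With \eqref{ell}, we obtain
\[
A\big(y-c(y)\big)+q_0\sum_{d=1}^{y}(u(d)-\ell)\le B .
\]
Here $y-c(y)=\theta-u(y)\ge0$. The first bound in \eqref{AB} follows, so $u(y)\to\ell$ and $\theta-\ell\le B/A$. Finally, $B\le\ell A$, because $1/q_j\le\ell$ in each term.

\medskip
\textit{C. Proof of Theorem 2}

By \eqref{Gb}, $G_j(a+1,y)\le\sigma(a,y)$. Hence \eqref{G} implies, for $0\le q\le q_j$,
\begin{equation}\label{slower}
G_j(a,y)\ge q\,\sigma(a,y)-c(a+y)+(1-q)G_j(a+1,y).
\end{equation}
Define the \emph{value} of an update to be $G_j(a,y)$ if it is fresher than the update at D and has best holder R$_j$. Otherwise its value is zero. In both parts we apply Lemma 1 to $\Phi=h(d)-\Gamma$, where $\Gamma\ge0$ is a sum of values. Then $\Phi\le\theta d$. Writing primes for the next slot, we have
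\begin{equation}\label{drift}
\xi=c(d)-\E[h(d+1)-h(d')]+\Gamma-\E[\Gamma'] .
\end{equation}

1) \emph{Discarding policies.} Let $\Gamma$ be the value of the current update. If S transmits, then \eqref{c} and \eqref{drift} give $\xi=\Gamma\ge0$. Suppose that S does not transmit. If the current update is undelivered and has a holder, then \eqref{slower} gives $\xi\ge0$, with $q=q_k$ when a holder R$_k$ transmits and $q=0$ when the policy idles. Otherwise $\xi=c(d)$, which is nonnegative by \eqref{c}. Hence $\Ddis\ge\theta$.

Under the deadline protocol, S transmits only when $\Gamma=0$, and the best holder transmits when $\Gamma>0$. By \eqref{c} and \eqref{G}, $\xi=0$ in every slot. Also $\Phi\ge0$ by \eqref{Gb}. Lemma 1 now proves (i).

2) \emph{Monotonicity.} Assume that no relay is slow, and put $d=a+y$. If $q_j\le q_0$, then $c(d)\ge q_0\sigma(0,d)\ge q_j\sigma(a,y)$, so $G_j\equiv0$. If $q_j\ell\ge1$, then \eqref{u} gives
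\begin{multline*}
g_j(a,y+1)-g_j(a,y)\\
=\big(q_ju(d+1)-1\big)+\big(u(d)-u(d+1)\big)\ge0 .
\end{multline*}
By \eqref{sup}, every $G_j$ is therefore nondecreasing in $y$. By \eqref{c}, so is $c$. Since $h$ is concave, $\sigma(a,y)$ is nonincreasing in $a$. It follows that $g_j$ and $G_j$ are nonincreasing in $a$. In particular, $G_j(a,y)>0$ exactly when $g_j(a,y)>0$, which is the rule stated in (ii). Finally, iterating \eqref{slower} with $q=q_k$ and using \eqref{sup} gives $G_k\le G_j$ for $k>j$.

3) \emph{Arbitrary policies.} Now let $\Gamma$ be the sum of the values of all distinct updates stored at the relays. Since $p=1$, S never repeats an update. After an update has been sent, its set of holders can only shrink, its age grows, and its gap cannot grow. By step 2, its value never increases.

If S transmits, the new update contributes $\sum_j\nu_jG_j(1,d)$ to $\E[\Gamma']$, and no old term increases. Thus \eqref{c} and \eqref{drift} give $\xi\ge0$. Suppose that R$_k$ transmits an update with age $a$, gap $y>0$ and best holder R$_j$. Its value becomes zero upon success and $G_j(a+1,y)$ upon failure, while no other term increases. Hence
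\[
\xi\ge c(d)-q_k\sigma(a,y)+G_j(a,y)-(1-q_k)G_j(a+1,y),
\]
which is nonnegative by \eqref{slower}. Every other action gives $\xi\ge c(d)\ge0$. Lemma 1 yields $\Dopt\ge\theta$, which proves (ii).

\medskip
\textit{D. Proof of Theorem 3}

Let $0<\eta<1/2$. Equation \eqref{ell} gives $\ell=3/(2\varepsilon)$, so $q_0\ell=1/2$, $q_1\ell=3/2$ and $q_2\ell=1-\eta$. Below, $O(1)$ and $o(1)$ refer to $\eta\to0$. Put $e(d)=u(d)-\ell$, $\gamma=\theta-\ell$ and
\[
J(y)=\gamma+\frac1\ell\sum_{d=1}^ye(d).
\]
By \eqref{u} and \eqref{AB}, $0\le e(d)\le\gamma\le\ell$, and $J$ is nonnegative, nondecreasing and concave. Since $B=1/\varepsilon$ does not depend on $\eta$, the functions $J(y)$ and $y\,e(y)$ are bounded uniformly in $y$ and $\eta$.

We have $c(d)=d-\gamma+e(d)$ and $\sigma(0,y)=\ell(y+J(y)-\gamma)$. Also, $\max\{\ell y,\sigma(0,y)-a\ell\}\le\sigma(a,y)\le\sigma(0,y)$. Therefore
\begin{gather}
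\frac y2-a\le g_1(a,y)\le\frac y2-a+\frac{3J(y)-\gamma}2,\label{g1}\\
g_2(a,y)\le J(y)-\eta y,\label{g2u}\\
g_2(a,y)\ge(1-\eta)J(y)-\eta y-2a-e(y).\label{g2l}
\end{gather}

1) \emph{A lower bound on $J$.} Let $K$ be geometric on $\{1,2,\dots\}$ with mean $1/\varepsilon$. By \eqref{sup} and \eqref{g1},
\[
\nu_1G_1(1,y)\le\frac y2-\E\min\Big\{K,\frac y2\Big\}+\frac{3J(y)-\gamma}2 .
\]
By \eqref{g2u}, $\nu_2G_2(1,y)\le\nu_2J(y)/q_2\le J(y)$. Inserting these bounds and $c(y)\ge y-\gamma$ in \eqref{c} gives $3J(y)\ge\E\min\{K,y/2\}$. Since $\E[K]=1000$, there is $y_0$, independent of $\eta$, with $J(y_0)\ge250$.

2) \emph{Choice of the gap.} Let $Y_0$ be the least integer with $Y_0\ge y_0$ and $J(Y_0)\le\eta Y_0$. Then $Y_0\ge250/\eta$. For small $\eta$, minimality gives $J(Y_0)>\eta(Y_0-1)$. Set
\[
y=\lceil2Y_0/3\rceil,\qquad\tau=\tau_1(y),\qquad Y=y+\tau .
\]
By \eqref{sup} and \eqref{g1}, $y/2\le\tau\le y/2+O(1)$. Hence $Y\ge Y_0$ and $\tau=Y_0/3+O(1)$. Since $J(d)/d$ is nonincreasing, $J(Y)\le\eta Y$. By \eqref{g2u},
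\begin{equation}\label{zero}
G_2(a,Y)=0\quad\text{for all }a\ge1 .
\end{equation}

On the other hand, concavity gives $J(\tau)\ge\frac23J(y_0)+\frac13J(Y_0)-o(1)$, while $\eta\tau\le\frac13J(Y_0)+o(1)$. By \eqref{g2l}, $g_2(a,\tau)\ge166-2a$ for small $\eta$. As $(1-q_2)^{80}\ge0.92$, equation \eqref{sup} yields
\[
q_1G_2(2,\tau)\ge0.92\,\varepsilon\sum_{a=2}^{82}(166-2a)>6 .
\]
By the definition of $\tau$ and \eqref{G}, $g_1(\tau-1,y)>0$. Increasing $a$ by one lowers $g_1(a,y)$ by at most $q_1\gamma+1\le5/2$. Thus $g_1(\tau+1,y)>-5$, and
\begin{equation}\label{gain}
g_1(\tau+1,y)+q_1G_2(2,\tau)>1 .
\end{equation}

3) \emph{A better policy.} Follow the deadline protocol with one exception. Suppose that R$_1$ gives up an update of gap $y$ at age $\tau$, and that the update sent by S in this slot is decoded by R$_2$ alone. In the next slot, let R$_1$ transmit its old update once more.

Use the function $\Phi\ge0$ from step 1 of Appendix C. Ordinary slots have $\xi=0$. At the start of an exceptional slot, $\Phi=h(Y+1)$ by \eqref{zero}. After a failure, $\Phi=h(Y+2)$. After a success, the update at R$_2$ has age $2$ and gap $\tau$, so $\Phi=h(\tau+2)-G_2(2,\tau)$. By \eqref{gain}, an exceptional slot has
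\[
\xi=-g_1(\tau+1,y)-q_1G_2(2,\tau)<-1 .
\]

It remains to check that exceptional slots have positive frequency. From any state, three slots with all links on leave the AoI equal to one and the current update delivered. Follow them by $y-1$ slots with all links off, one slot with only the S-R$_1$ link on, $\tau-1$ slots with all links off, and one slot with only the S-R$_2$ link on. The next slot is exceptional. This pattern has a fixed length and a fixed positive probability, so the expected fraction of exceptional slots has a positive lower limit. By Lemma 1, the policy has average AoI strictly below $\theta$, and $\theta=\Ddis$ by Theorem 2(i).

\end{document}
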